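\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Vote}{\mathrm{Vote}}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{A Short Proof of Efficient Private Community Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cohen-Addad, Epasto, Kaplan, Koml\'os and Lattanzi recently showed that the two communities of a stochastic block model can be recovered exactly, with edge differential privacy, in near-linear time. We give a short, self-contained proof of their theorem. Our algorithm lets each node cast at most two noisy votes, and a single analysis covers directed and undirected graphs. The analysis rests on a third-moment calculation and one potential function, and it invokes no earlier recovery result.

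The argument also gives more. The algorithm is purely differentially private, succeeds with high probability in one run, and, for a constant privacy budget, works within a constant factor of the non-private recovery threshold.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the stochastic block model (SBM)~\cite{HLL83}, $n$ nodes are split into two hidden communities of equal size. Two nodes are adjacent with probability $p$ if they share a community, and with probability $q<p$ if they do not. The exact recovery problem asks for the hidden split, with no node misplaced. Since edges often record sensitive relationships, one would like to solve it under edge differential privacy (DP)~\cite{DMNS06,NRS07}, and to do so quickly enough for large sparse graphs.

Cohen-Addad, Epasto, Kaplan, Koml\'os and Lattanzi~\cite{CEKKL26} achieved this in near-linear time, both for the SBM and for its directed version (DSBM). They flip each edge and non-edge with a small probability, and then run the non-private algorithm of Cohen-Addad, Mallmann-Trenn and Saulpic~\cite{CMS22}. Their proof needs a privacy analysis of binomial noise, a repair step that keeps all queried sets large, an argument that this step is rarely triggered, and a coupling for undirected graphs. The recovery guarantee itself is imported from the thirty-page paper~\cite{CMS22}.

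In this paper, we use a different algorithm, for which privacy and recovery can both be proved from scratch in about three pages. We obtain the main theorem of~\cite{CEKKL26} in the following form.

\begin{theorem}[cf.\ Theorem 1 of \cite{CEKKL26}]\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $\eps,\delta>0$. There is an algorithm that is $(\eps,\delta)$-DP on all graphs, uses $\widetilde O(|V|+|E|)$ time and space, and, on a graph from the SBM or the DSBM with
\[
\frac{p-q}{\sqrt p}\ge C\sqrt{\frac{\log n}{n}}
\qquad\text{and}\qquad
p\ge \frac{\log(1/\delta)\sqrt{\log n}}{\eps^2 n},
\]
outputs the two communities with probability at least $1-n^{-2}$. The algorithm is not given $p$ or $q$.
\end{theorem}

The original theorem has constant success probability, which~\cite{CEKKL26} raises with a separate boosting procedure. We need no boosting. In the range $\delta<1/n$ adopted in~\cite[Section 2]{CEKKL26}, we deduce Theorem~\ref{thm:main} from a stronger result (Theorems~\ref{thm:privacy} and~\ref{thm:accuracy}): the algorithm is $(\eps,0)$-DP, and the lower bound on $p$ can be weakened to $n(p-q)\ge C\log n/\eps$. For constant $\eps$, this lowers the required density from order $\log^{3/2}n/n$ to order $\log n/n$. Appendix~\ref{app:delta} treats $\delta\ge 1/n$ for completeness.

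\paragraph{Technical overview.}
In Section~\ref{sec:votes}, we define a noisy vote, in which a node adds up the $\pm1$ labels of its neighbors and returns a random sign biased toward the sign of the sum. Privacy is immediate when each edge affects at most two votes. The main difficulty is to show that a vote is useful even when the labels are barely better than random. The advantage can then be far smaller than the error of a normal approximation. We observe instead that the sum is at least as likely to take any value of the correct sign as to take its negative. This lets us replace the response of the vote by a cubic polynomial, whose expectation is easy to compute.

In Section~\ref{sec:sbm}, we arrange the nodes in a chain of $O(\log n)$ random blocks and label each block by votes on the previous one. The reciprocal of the correlation with the true communities, suitably capped, halves in expectation at each step until the correlation is a constant. This one estimate covers both the escape from a random start and the subsequent growth. Each node then learns its community from one vote on the second half of the chain. It skips the blocks next to its own, so this vote reads only pairs that the chain never examined, even in an undirected graph.

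\paragraph{Additional related work.}
We refer to~\cite{Abbe18} for a survey of non-private recovery. The design of our algorithm combines known ideas. Condon and Karp~\cite{CK01} keep a partition balanced by placing nodes in pairs on opposite sides, and they track the growth of its bias. Labeling one random block from the labels of another is the method of~\cite{CMS22}. Feldman, Perkins and Vempala~\cite{FPV15} run $O(\log n)$ rounds of power iteration on disjoint edge samples and finish with a vote over the later rounds; their analysis has four phases. Our potential argument is an instance of the standard multiplicative drift method~\cite{DJW12}. Our contribution is an arrangement of these ideas that admits the short analysis in Lemmas~\ref{lem:bias} and~\ref{lem:phase1}.

\paragraph{Private recovery in the stochastic block model.}
The closest work is~\cite{CEKKL26}, and we take from it the principle that degree queries on disjoint stars can share one privacy budget. Earlier algorithms for private exact recovery with constant $\eps$ run in quasi-polynomial time~\cite{SNVT22} or solve a semidefinite program~\cite{Chen23}. Chen et al.~\cite{Chen23} also use a private majority vote as their last step. They show that $n(p-q)\in\Omega(\log n/\eps)$ is necessary for $(\eps,0)$-DP exact recovery with high probability, a bound attained in exponential time in~\cite{SNVT22,Chen23}. Theorem~\ref{thm:accuracy} attains it up to a constant factor. Recently, Chen, Sridharan and Steurer~\cite{CSS26} gave polynomial-time $(\eps,0)$-DP algorithms for weak recovery and for recovery with $o(n)$ errors. Our proofs use none of these results.

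\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, and in statements about recovery $n=|V|$ exceeds a sufficiently large absolute constant. The \defn{planted partition} is given by a vector $\sigma\in\{\pm1\}^V$ with $\sum_v\sigma_v=0$. We write $A_{vu}\in\{0,1\}$ for the indicator of an edge from $v$ to $u$. In both models, for $u\ne v$, the mean of $A_{vu}$ is $p$ if $\sigma_u=\sigma_v$ and $q$ otherwise. In the \defn{DSBM} all these entries are independent. In the \defn{SBM}, $A_{vu}=A_{uv}$ and distinct unordered pairs are independent. Exact recovery means returning $\sigma$ or $-\sigma$.

An algorithm $\mathcal A$ is \defn{$(\eps,\delta)$-DP} if $\Pr[\mathcal A(G)\in F]\le e^\eps\Pr[\mathcal A(G')\in F]+\delta$ for every set $F$ of outputs and all graphs $G,G'$ differing in one edge. Graphs are given as adjacency lists. As in~\cite{CEKKL26}, a basic random draw (a biased coin or a uniform index) costs $\widetilde O(1)$ time.

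Besides the inequalities of Markov and Chebyshev, we use the following bound.

\begin{lemma}[Hoeffding~\cite{Hoe63}]\label{lem:hoeffding}
If $X$ is a sum of at most $m$ independent variables with values in $[-1,1]$, then $\Pr[X\le \E X-h]\le e^{-h^2/(2m)}$ for all $h>0$.
\end{lemma}

Let $R_k$ denote a sum of $k$ independent fair signs. It takes only values $j\equiv k\pmod 2$. On these values, $\Pr[R_k=j]$ is nonincreasing in $|j|$ and, for $k\ge1$, is at most $2^{-k}\binom{k}{\lfloor k/2\rfloor}\le 1/\sqrt k$.

We call a random variable $\xi$ \defn{favorable} if it takes values in $\{-1,0,1\}$ and $\E\xi\ge0$.

\begin{fact}\label{fact:mixture}
A sum of $M$ independent favorable variables is distributed as a mixture of variables $N+R_k$, where $N,k\ge0$ are integers. If no summand takes the value $0$, then $N+k=M$.
\end{fact}

\begin{proof}
Generate each summand $\xi$ by making it the constant $1$ with probability $\E\xi$, the constant $0$ with probability $\Pr[\xi=0]$, and a fair sign with the remaining probability $2\Pr[\xi=-1]$. Condition on these choices.
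\end{proof}

\section{Private algorithms from noisy votes}\label{sec:votes}

Our algorithm accesses the graph only through the following operation, which is the exponential mechanism~\cite{MT07} with two outcomes.

\begin{definition}\label{def:vote}
For a node $v$ and a vector $x\in\{-1,0,1\}^V$, define the \defn{score} $S=\sum_u A_{vu}x_u$. The operation $\Vote(v,x)$ returns $z\in\{\pm1\}$ with probability $1/(1+e^{-\eps zS/2})$, using its own independent randomness. Given $S$, its mean is $\tanh(\eps S/4)$.
\end{definition}

\begin{lemma}\label{lem:privacy}
Fix nodes $v_1,v_2,\dots,v_j$ and sets $U_1,U_2,\dots,U_j\subseteq V$ such that the sets belonging to the same node are disjoint. Run $\Vote(v_i,y^i)$ for $i=1,\dots,j$, where $y^i$ is supported in $U_i$ and is determined by the earlier outcomes. Then the sequence of outcomes is $(\eps,0)$-DP.
\end{lemma}

\begin{proof}
Fix a sequence of outcomes, and hence all the vectors $y^i$. Its probability is a product with one factor $1/(1+e^{-\eps zS/2})$ per vote. Changing one edge changes at most two scores, one for each endpoint, and each by at most $1$. Each of these two factors changes by a ratio of at most $e^{\eps/2}$.
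\end{proof}

The next lemma bounds the advantage of a vote. The bound has no additive error, so it remains useful when the expected score is very small.

\begin{lemma}\label{lem:bias}
Let $Y=\sum_i\xi_i$ be a finite sum of independent favorable variables, and let $\mu=\E Y$ and $\nu=\sum_i\E\xi_i^2$. If $\Delta\ge4/\eps$ and $\Delta^2\ge1+3\nu$, then
\[
\E\tanh(\eps Y/4)\ge\tfrac13\min\{1,\mu/\Delta\}.
\]
\end{lemma}

\begin{proof}
For integers $j,N\ge0$, the numbers $j-N$ and $-j-N$ have the same parity, and the first is no larger in absolute value. So $\Pr[N+R_k=j]\ge\Pr[N+R_k=-j]$, and Fact~\ref{fact:mixture} gives $\Pr[Y=j]\ge\Pr[Y=-j]$. Hence $\E g(Y)\ge0$ for every odd function $g$ that is nonnegative on $[0,\infty)$.

Let $\beta=1/\max\{\mu,\Delta\}\le\eps/4$. Since $\tanh y\ge y-y^3/3$ for $y\ge0$, we may take $g(y)=\tanh(\eps y/4)-\beta y+\beta^3y^3/3$. Expanding the cube, and using independence, $\xi_i^3=\xi_i$ and $\E\xi_i\ge0$, we get
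\[
\E Y^3\le\mu+3\nu\mu+\mu^3\le\mu(\Delta^2+\mu^2)\le2\mu/\beta^2 .
\]
Therefore $\E\tanh(\eps Y/4)\ge\beta\mu-\beta^3\,\E Y^3/3\ge\beta\mu/3$, which is the claimed bound.
\end{proof}

\section{Directed and Undirected Stochastic Block Models}\label{sec:sbm}

Algorithm~\ref{alg:main} serves both models. In Phase~1, the first node of each pair votes and its partner takes the opposite label, so every block is labeled in a balanced way. In Phase~2, every node votes once more to obtain its final label.

\begin{algorithm}[ht]
\caption{$\mathrm{ChainRecovery}(G,\eps)$}\label{alg:main}
\noindent\textbf{Input:} A directed or undirected graph $G=(V,E)$ with $n$ nodes, a privacy parameter $\eps$

\noindent\textbf{Output:} A labeling $\hat\sigma\in\{\pm1\}^V$
\begin{algorithmic}[1]
\STATE $T\gets\lceil6\log n\rceil$; \ $m\gets\lfloor n/(4T)\rfloor$
\STATE Order $V$ uniformly at random, and cut the first $4Tm$ nodes into blocks $B_1,\dots,B_{2T}$, each consisting of $m$ ordered pairs of nodes
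\STATE $B_{2T+1}\gets\emptyset$; \ $x^0,x^1,\dots,x^{2T}\gets$ the zero vector
\FOR[Phase 1]{$t=1,\dots,2T$}
  \STATE For each pair $(v,v')$ of $B_t$, set $x^t_v\gets\Vote(v,x^{t-1})$ and $x^t_{v'}\gets-x^t_v$
\ENDFOR
\FOR[Phase 2]{$v\in V$}
  \STATE $I(v)\gets\{t: T<t\le2T,\ v\notin B_{t-1}\cup B_t\cup B_{t+1}\}$
  \STATE $\hat\sigma_v\gets\Vote\big(v,\sum_{t\in I(v)}x^t\big)$
\ENDFOR
\RETURN $\hat\sigma$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:privacy}
On all graphs, Algorithm~\ref{alg:main} is $(\eps,0)$-DP. It uses $O(|V|+|E|)$ operations and space, including $O(|V|)$ random draws.
\end{theorem}

\begin{proof}
Fix the blocks, which do not depend on the graph. A node $v\in B_t$ votes in Phase~1 only on $B_{t-1}$, and $t-1\notin I(v)$. So Lemma~\ref{lem:privacy} applies. For the running time, store the block index and the Phase~1 label of each node. A vote then takes one scan of the voter's adjacency list, and each node votes at most twice.
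\end{proof}

\begin{theorem}\label{thm:accuracy}
Let $C\ge2\cdot10^5$, and let $G$ be drawn from the SBM or the DSBM with
\[
n(p-q)\ge C\max\Big\{\sqrt{np\log n},\ \frac{\log n}{\eps}\Big\}.
\]
Then Algorithm~\ref{alg:main} returns $\sigma$ or $-\sigma$ with probability at least $1-n^{-2}$.
\end{theorem}

We prove Theorem~\ref{thm:accuracy} in the next three subsections. Let $K=2000$ and $\Delta=m(p-q)/K$. We use the hypothesis only through the inequality
\begin{equation}\label{eq:Delta}
\Delta\ge4\max\{1/\eps,\ \sqrt{mp},\ 1\}.
\end{equation}
The first two bounds hold because $n/(25\log n)\le m\le n/\log n$ and $C\ge100K$. The third follows from $\Delta^2\ge16mp\ge16K\Delta$.

\subsection{One Step of the Chain}

Call a pair of a block \defn{mixed} if its nodes lie in different communities. Reveal the nodes of one block in order. Whatever has been revealed so far, the next pair is mixed with probability at least $(n/2-2m)/n\ge2/5$. So the number of mixed pairs dominates a binomial variable with parameters $m$ and $2/5$. By Lemma~\ref{lem:hoeffding}, with probability at least $1-2Te^{-m/450}$ every block has at least $m/3$ mixed pairs. \emph{From now on we fix blocks with this property.}

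Step $t+1$ of Phase~1 reads only entries of $A$ between $B_{t+1}$ and $B_t$, while Phase~2 reads no entry between consecutive blocks. This gives the following in both models.

\begin{fact}\label{fact:fresh}
The entries read in step $t+1$ are independent of each other and of $x^1,\dots,x^t$. The entries read by any one node in Phase~2 are independent of each other and of all of Phase~1.
\end{fact}

We measure progress by the \defn{discrepancy}
\[
D_t=\frac12\sum_{u\in B_t}\sigma_ux^t_u=\sum_{\text{mixed pairs }(v,v')\text{ of }B_t}\sigma_vx^t_v .
\]
Let $s_t\in\{\pm1\}$ be its sign, with $s_t=1$ if $D_t=0$. For $v\notin B_t$, let
\[
Y_t(v)=s_t\sigma_v\sum_{u\in B_t}A_{vu}x^t_u .
\]
This is the score of $v$ on $x^t$, oriented so that positive values favor the label $s_t\sigma_v$.

\begin{lemma}\label{lem:score}
Fix $x^t$ and $v\notin B_t$, and draw the entries $A_{vu}$, $u\in B_t$, from the model. Then $Y_t(v)$ is a sum of $m$ independent favorable variables, each with second moment at most $2p$, and $\E Y_t(v)=(p-q)|D_t|$.
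\end{lemma}

\begin{proof}
The coefficient $c_u=s_t\sigma_vx^t_u$ equals $1$ on $m$ nodes $u_1,\dots,u_m$ and $-1$ on $m$ nodes $w_1,\dots,w_m$. Order both lists so that the members of the community of $v$ come first, and say there are $h_+$ and $h_-$ of them, respectively. Then
\[
2|D_t|=\sum_{u\in B_t}c_u\sigma_u\sigma_v=(2h_+-m)-(2h_--m),
\]
so $h_+-h_-=|D_t|$. Now $Y_t(v)=\sum_i(A_{vu_i}-A_{vw_i})$. The $i$-th term has mean $p-q$ if $h_-<i\le h_+$, and mean $0$ otherwise. Its square is at most $A_{vu_i}+A_{vw_i}$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $1\le t<2T$. Given $x^1,\dots,x^t$, the variable $X=s_tD_{t+1}$ is a sum of $M$ independent favorable $\pm1$ variables, where $m/3\le M\le m$, and
\[
\E X\ge\tfrac19\min\{m,K|D_t|\}.
\]
\end{lemma}

\begin{proof}
The summands are $s_t\sigma_vx^{t+1}_v$, one for each mixed pair $(v,v')$ of $B_{t+1}$. They are independent by Fact~\ref{fact:fresh}, and their means are $\E\tanh(\eps Y_t(v)/4)$. By~\eqref{eq:Delta}, $\Delta\ge4/\eps$ and $\Delta^2\ge1+6mp$. So Lemmas~\ref{lem:bias} and~\ref{lem:score} show that each mean is at least $\frac13\min\{1,K|D_t|/m\}$.
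\end{proof}

\subsection{Analysis of Phase 1}

\begin{lemma}\label{lem:phase1}
With probability $1-O(n^{-3})$, there is a sign $s$ such that $sD_t\ge m/K$ for all $T\le t\le2T$.
\end{lemma}

\begin{proof}
Call step $t$ \emph{strong} if $|D_t|\ge m/K$. Condition on $x^1,\dots,x^t$, and let $X$ be as in Lemma~\ref{lem:step}. If step $t$ is strong, then $\E X\ge m/9$, and Lemma~\ref{lem:hoeffding} gives $\Pr[X<m/K]\le e^{-m/200}$. Thus, except with probability $2Te^{-m/200}$, all steps after the first strong one are strong and have the same sign as it. It remains to show that one of the first $T$ steps is strong.

Let $a=\sqrt m/100$ and $r_t=\max\{a,|D_t|\}$. We claim that if step $t$ is not strong, then
\begin{equation}\label{eq:grow}
\Pr\big[\,|X|<4r_t\,\big]\le\frac{a}{4r_t}.
\end{equation}
Suppose first that $r_t>a$. Then $\E X\ge Kr_t/9\ge204r_t$, and $X$ has variance at most $m$. Chebyshev's inequality bounds the probability by $m/(200r_t)^2=a^2/(4r_t^2)\le a/(4r_t)$.

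Suppose now that $r_t=a$. By Fact~\ref{fact:mixture}, it suffices to treat $X=N+R_k$ with $N+k=M\ge m/3$. If $k<m/9$, then $X\ge M-2k>m/9\ge4a$ always. If $k\ge m/9$, then $X$ takes at most $4a+1$ values in $(-4a,4a)$, each with probability at most $3/\sqrt m$. The total is at most $0.12+3/\sqrt m\le1/4$. This proves~\eqref{eq:grow}.

Since $r_{t+1}=\max\{a,|X|\}$, whenever step $t$ is not strong we obtain
\[
\E\Big[\frac1{r_{t+1}}\ \Big|\ x^1,\dots,x^t\Big]\le\frac1{4r_t}+\frac1a\cdot\frac a{4r_t}=\frac1{2r_t}.
\]
Let $W_t=1/r_t$ if none of the steps $1,\dots,t$ is strong, and $W_t=0$ otherwise. Then $\E W_{t+1}\le\E W_t/2$ and $W_1\le1/a\le1/2$, so $\E W_T\le2^{-T}\le n^{-4}$. If none of the first $T$ steps is strong, then $W_T\ge1/n$. By Markov's inequality, this has probability at most $n^{-3}$.
\end{proof}

\subsection{Proof of Correctness}\label{sec:correct}

\begin{proof}[Proof of Theorem~\ref{thm:accuracy}]
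Condition on an outcome of Phase~1 as in Lemma~\ref{lem:phase1}, and fix a node $v$. Let $Y=\sum_{t\in I(v)}Y_t(v)$. All the signs $s_t$ in this sum equal $s$, so
\[
\Pr[\hat\sigma_v\ne s\sigma_v\mid Y]=\frac1{1+e^{\eps Y/2}}\le e^{-Y/\Delta}.
\]
The inequality is trivial for $Y\le0$, and follows from $1/\Delta\le\eps/2$ for $Y>0$.

Since $e^{y}\le1+y+y^2$ for $|y|\le1$, every favorable variable $\xi$ satisfies
\begin{equation}\label{eq:mgf}
\E e^{-\lambda\xi}\le\exp(-\lambda\,\E\xi+\lambda^2\,\E\xi^2)\qquad\text{for }0\le\lambda\le1.
\end{equation}
By Fact~\ref{fact:fresh}, the variables $Y_t(v)$, $t\in I(v)$, are independent and Lemma~\ref{lem:score} applies to each. Each has mean at least $(p-q)m/K=\Delta$. Taking $\lambda=1/\Delta$ and using~\eqref{eq:Delta}, we get
\[
\E e^{-Y_t(v)/\Delta}\le\exp(-1+2mp/\Delta^2)\le e^{-7/8}.
\]
As $|I(v)|\ge T-3$, it follows that $\Pr[\hat\sigma_v\ne s\sigma_v]\le e^{-7(T-3)/8}=O(n^{-5})$. Take a union bound over $v$, and add the failure probabilities for the blocks and for Phase~1. The total is $O(n^{-3})$, which is at most $n^{-2}$ for large $n$.
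\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $\delta<1/n$]
The second hypothesis gives $np\ge\log n/\eps^2$. The first then gives $n(p-q)\ge C\sqrt{np\log n}\ge C\log n/\eps$. Apply Theorems~\ref{thm:privacy} and~\ref{thm:accuracy}.
\end{proof}

The formal statements in~\cite[Theorems 11 and 24]{CEKKL26} separate two sources of randomness: with probability $1-1/\poly(n)$ over the graph and the noise, recovery has probability at least $1/3$ over the random partitioning. Our algorithm has this property as well. By Markov's inequality, with probability at least $1-1/n$ over the graph and the randomness of the votes, it fails for at most a $1/n$ fraction of the orderings of $V$.

\subsection{Degree-Heterogeneous SBM}

In the directed model of~\cite{CMS22}, which~\cite{CEKKL26} also treats, the edges leaving a node $v$ have their own probabilities $p_v$ and $q_v$. Theorem~\ref{thm:accuracy} holds in this model if every pair $(p_v,q_v)$ satisfies its hypothesis. Indeed, a vote by $v$ reads only edges leaving $v$, so we can analyze it with $p_v$, $q_v$ and $\Delta_v=m(p_v-q_v)/K$. The resulting bounds, $\frac13\min\{1,K|D_t|/m\}$ in Phase~1 and $e^{-7(T-3)/8}$ in Phase~2, do not depend on these parameters.

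\section*{Conclusion and Future Work}

Two noisy votes per node suffice for private exact recovery, and the proof needs only elementary probability. We have not optimized the constants, and ours are large. It would be interesting to know whether a linear-time private algorithm can reach the sharp threshold, and whether the same potential handles more than two communities.

\begin{thebibliography}{99}\small

\bibitem{Abbe18} E.~Abbe. Community detection and stochastic block models: recent developments. \emph{Journal of Machine Learning Research}, 18, 2018.

\bibitem{Chen23} H.~Chen, V.~Cohen-Addad, T.~d'Orsi, A.~Epasto, J.~Imola, D.~Steurer, and S.~Tiegel. Private estimation algorithms for stochastic block models and mixture models. In \emph{NeurIPS}, 2023. arXiv:2301.04822.

\bibitem{CSS26} H.~Chen, D.~N.~Sridharan, and D.~Steurer. Pure privacy for structured problems in polynomial time. arXiv:2612.34609, 2026.

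\bibitem{CEKKL26} V.~Cohen-Addad, A.~Epasto, H.~Kaplan, H.~Koml\'os, and S.~Lattanzi. An efficient private algorithm for community detection. arXiv:2606.14540, 2026.

\bibitem{CMS22} V.~Cohen-Addad, F.~Mallmann-Trenn, and D.~Saulpic. Community recovery in the degree-heterogeneous stochastic block model. In \emph{COLT}, PMLR 178:1662--1692, 2022.

\bibitem{CK01} A.~Condon and R.~M.~Karp. Algorithms for graph partitioning on the planted partition model. \emph{Random Structures \& Algorithms}, 18(2):116--140, 2001.

\bibitem{DJW12} B.~Doerr, D.~Johannsen, and C.~Winzen. Multiplicative drift analysis. \emph{Algorithmica}, 64(4):673--697, 2012.

\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem{FPV15} V.~Feldman, W.~Perkins, and S.~Vempala. Subsampled power iteration: a unified algorithm for block models and planted CSP's. In \emph{NeurIPS}, 2015. arXiv:1407.2774.

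\bibitem{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{HLL83} P.~W.~Holland, K.~B.~Laskey, and S.~Leinhardt. Stochastic blockmodels: first steps. \emph{Social Networks}, 5(2):109--137, 1983.

\bibitem{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem{NRS07} K.~Nissim, S.~Raskhodnikova, and A.~Smith. Smooth sensitivity and sampling in private data analysis. In \emph{STOC}, 2007.

\bibitem{SNVT22} M.~Seif, D.~Nguyen, A.~Vullikanti, and R.~Tandon. Differentially private community detection for stochastic block models. In \emph{ICML}, 2022. arXiv:2202.00636.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main} for $\delta\ge1/n$}\label{app:delta}

This range lies outside the standing assumption of~\cite{CEKKL26}. We include it so that Theorem~\ref{thm:main} holds with no restriction on $\delta$.

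Suppose first that $\eps\ge1/2$ or $\delta\ge1/2$. Run Algorithm~\ref{alg:main} with parameter $1/2$. It is $(1/2,0)$-DP, and hence also $(0,1/2)$-DP, because $1-e^{-1/2}\le1/2$. Theorem~\ref{thm:accuracy} applies, since $n(p-q)\ge n(p-q)^2/p\ge C^2\log n$. So assume that $\eps<1/2$ and $1/n\le\delta<1/2$. We make two changes to the algorithm.

\begin{enumerate}
\item We use larger blocks and revisit them along an Eulerian tour, as in~\cite{CEKKL26}. Let $b\in\Theta(\sqrt{\log n})$ be the least odd positive integer with $\binom b2\ge T$, and form $2b$ random blocks of $m=\lfloor n/(4b)\rfloor$ pairs. Let $B_1,\dots,B_T$ be the first $T$ stops of an Eulerian tour of the complete graph on $b$ of these blocks. Let $B_{T+1},\dots,B_{T+b}$ be the other $b$ blocks. The index $T+b$ now plays the role of $2T$.
\item In Phase~2, a vote whose score satisfies $|S|\ge L:=(2/\eps)\log(6/\delta)$ returns the sign of $S$.
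\end{enumerate}

No two steps of Phase~1 join the same two blocks, and each of the last $b$ blocks is visited once. So Fact~\ref{fact:fresh} still holds, and each node still votes on disjoint sets. Each node votes $O(b)$ times, so time and space are $\widetilde O(|V|+|E|)$.

\paragraph{Privacy.}
Let $G$ and $G'$ differ in an edge between $u$ and $v$. Consider the hybrid algorithm that omits the second change for $u$ and $v$ only. By the proof of Lemma~\ref{lem:privacy}, its output probabilities on $G$ and $G'$ are within a factor $e^\eps$. The second change alters a vote with probability at most $e^{-\eps L/2}=\delta/6$. So on each graph the hybrid is within total variation distance $\delta/3$ of the real algorithm. The additive term in the definition of privacy is therefore at most $(1+e^\eps)\delta/3\le\delta$.

\paragraph{Correctness.}
The hypotheses give $\Delta=m(p-q)/K\in\Omega(C\sqrt{np})$ and $np\ge1/\eps^2$. Hence~\eqref{eq:Delta} holds when $C$ is large enough. Since $n/(25\log n)\le m\le n/20$, the count of mixed pairs and the proofs of Lemmas~\ref{lem:score}--\ref{lem:phase1} are unchanged.

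Fix $v$ and define $Y$ as in Section~\ref{sec:correct}. It is a sum of at most $n/4$ independent favorable variables whose second moments total at most $np$. Its mean $\mu$ satisfies
\[
np\ge\mu\ge(b-3)\Delta\ge\frac{n(p-q)}{5K}\ge\frac{C}{5K}\sqrt{np\log n}\ge\frac{C}{5K}\cdot\frac{\log(1/\delta)}{\eps},
\]
where the last step uses $np\ge\log(1/\delta)/\eps^2$ and $\log n\ge\log(1/\delta)$. As $\delta<1/2$, we have $\log(6/\delta)\le4\log(1/\delta)$, so $\mu\ge2L$ when $C\ge100K$. Thus $\hat\sigma_v=s\sigma_v$ whenever $Y\ge\mu/2$. By Markov's inequality and~\eqref{eq:mgf} with $\lambda=\mu/(4np)$,
\[
\Pr[Y<\mu/2]\le\exp(-\lambda\mu/2+\lambda^2np)=\exp\Big(-\frac{\mu^2}{16np}\Big)\le n^{-5}.
\]
The same union bound as before completes the proof. \qed

\end{document}
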